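# The Optimal Coupling Between Momentum and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam rescales its momentum whenever its preconditioner changes. LaProp was introduced on the thesis that this coupling is unnecessary and harmful. We test the thesis by optimizing over a class of couplings that contains both methods. Each coupling has a sharp *noise tolerance*: it converges at small learning rates when the relative gradient variance is below this value, and it can diverge on a convex loss above it. In dimension $d\ge2$, with adaptivity parameter $\nu$ near $1$, we prove that the best tolerance over all couplings and all momentum parameters $\mu$ has order $1/((1-\nu)\sqrt d)$. For every $\mu$, Adam and LaProp both miss this optimum by at least a factor $(1-\nu)^{-1/2}$, up to a logarithm. A weighted harmonic mean of their two couplings attains it, with no extra hyperparameter or buffer. Every coupling that can amplify the momentum, such as Adam with $\mu>\sqrt\nu$, has tolerance zero. If the noise is instead controlled in each coordinate, amplification is the only way for momentum to raise the order of the tolerance. In that setting we find Adam's tolerance, with its exact leading constant, for all $\mu$.

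## 1 Introduction

An optimizer that uses both momentum and an adaptive preconditioner must decide what happens to the stored momentum when the preconditioner changes. Adam [1] rescales it. Ziyin, Wang and Ueda [2] argued that this rescaling serves no purpose and causes divergence when $\mu$ and $\nu$ (also written $\beta_1$ and $\beta_2$) are mismatched. Their method, LaProp, omits it. Their convergence theorem, however, assumes a monotonicity condition that excludes the known failures of Adam [3]. It therefore cannot say which choice is better, or whether a third choice beats both.

Later work concentrated on Adam itself. It converges when $\nu$ is large enough for the problem or the target accuracy [4–7], and Refs. [4, 5] establish a transition to divergence at small $\nu$. To our knowledge, the best coupling has not been determined.

We prove three things.

1. Every coupling has a sharp noise tolerance. In dimension at least two, it is zero whenever the coupling can amplify the momentum.
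2. The optimal tolerance has order $1/((1-\nu)\sqrt d)$. A new *harmonic coupling* attains it, while Adam and LaProp are polynomially worse.
3. Under coordinate-wise noise control, Adam has a second convergent phase inside the mismatched region, and we locate its boundary.

Section 2 introduces the couplings, section 3 defines the tolerance, and section 4 states the results. All proofs are in the appendix.

## 2 Conceptual Framework

### 2.1 The Adaptive Gradient Family

Ref. [2], extending Ref. [8], treats the matrix $K_t$ that multiplies the momentum as a free design choice. With coordinate-wise operations and $m_0=n_0=0$, the update is

$$
\begin{aligned}
n_t&=\nu n_{t-1}+(1-\nu)g_t^2, & H_t&=\sqrt{n_t/c_n}+\epsilon,\\
m_t&=\mu K_t m_{t-1}+(1-\mu)g_t/H_t, & \theta_{t+1}&=\theta_t-\lambda_t m_t/c_m .
\end{aligned}\tag{1}
$$

Here $\mu\in[0,1)$, $\nu\in(0,1)$ and $\epsilon>0$. The bias corrections are $c_m=1-\mu^t$ and $c_n=1-\nu^t$, and the theorems hold with or without them. LaProp is $K_t=1$, and Adam is $K_t=H_{t-1}/H_t$.

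We study $K_t=\kappa(H_{t-1}/H_t)$. A **coupling** is a function $\kappa:(0,\infty)\to(0,\infty)$ with $\kappa(1)=1$ such that

- **(K1)** $\kappa(r)$ is nondecreasing and $\kappa(r)/r$ is nonincreasing;
- **(K2)** $\kappa(r)\le r^\alpha$ for all $r$, for some $\alpha\in[0,1]$.

Condition (K1) places the response to the preconditioner between those of LaProp and Adam. Condition (K2) ensures that the coupling gives no net boost to the momentum when the preconditioner returns to an earlier value.

The *power couplings* $\kappa(r)=r^\alpha$ divide by $H^{1-\alpha}$ before averaging and by $H^\alpha$ afterwards. They include LaProp and Adam.

The **gain** of a coupling is
$$\Gamma=\mu\,\kappa(\nu^{-1/2}).$$
Apart from bias correction, it bounds the factor by which one step can multiply the old momentum. LaProp has $\Gamma=\mu$. Adam has $\Gamma=\mu/\sqrt\nu$, so the mismatch of Ref. [2] is the case $\Gamma>1$.

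### 2.2 The Harmonic Coupling

For $\mu\ge\nu$, we propose
$$
K_t^{-1}=(1-\beta)+\beta\,\frac{H_t}{H_{t-1}},\qquad \beta=\frac{1-\mu}{1-\nu}.\tag{2}
$$
This is a weighted harmonic mean of the LaProp and Adam couplings. It satisfies (K1), and it satisfies (K2) with $\alpha=\beta$ by the AM–GM inequality.

The motivation is as follows. A rare large gradient is shrunk by its own contribution to $H_t$, and this can reverse the mean motion of its coordinate. Such gradients show up as jumps of $H_t$. A power coupling that reduces the momentum at a jump restores it as $H_t$ relaxes. The harmonic coupling removes part of it permanently, and so slows the coordinates whose direction is least reliable.

SPAM [9] uses momentum resets and spike clipping for a related empirical purpose. AMSGrad [3] and ADOPT [10] change the preconditioner itself and lie outside (1).

## 3 Noise Tolerance

A *smooth problem* consists of a loss $\ell$ on $\mathbb R^d$, bounded below, and an unbiased square-integrable gradient estimate $g(\theta,\xi)$ with
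$$\mathbb E\|g(\theta,\xi)-g(\theta',\xi)\|^2\le L^2\|\theta-\theta'\|^2.$$
We take $g_t=g(\theta_t,\xi_t)$ with i.i.d. samples, and $\lambda_t=\lambda t^{-\zeta}$ with a fixed $\zeta\in[0,1]$. Gradients need not be bounded.

The *noise ratio* $R(X)$ of a square-integrable random vector is the least $\rho\in[0,\infty]$ with $\mathbb E\|X-\mathbb EX\|^2\le\rho\|\mathbb EX\|^2$. The bound $R(g(\theta,\xi))\le\rho$ for all $\theta$ is the usual strong growth condition.

Feed i.i.d. copies of $X$ into (1) from time $-\infty$, without bias correction, and let $F(X)=\mathbb Em_0$. For Adam this is the vector field of Dereich and Jentzen [11]. The **noise tolerance** is
$$
\rho_d^*=\inf\{R(X):\ X\in\mathbb R^d,\ \mathbb EX\neq0,\ \langle\mathbb EX,F(X)\rangle\le0\}.
$$
Rescaling $X$ shows that it does not depend on $\epsilon$. It is the exact boundary between convergence and divergence.

**Theorem 1 (Sharp threshold).** *Fix a coupling, its parameters, and $\delta\in(0,1)$.*

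*(a) Let $\rho<\rho_d^*$, and let $\tau\le\infty$ be the first time the noise ratio at $\theta_t$ exceeds $\rho$. For every smooth problem and every $\theta_1$, there are $\bar\lambda,B>0$ such that, for each $\lambda\le\bar\lambda$, with probability at least $1-\delta$,*
$$\sum_{t<\tau}\lambda_t\|\nabla\ell(\theta_t)\|^2\le B.$$

*(b) Let $\rho>\rho_d^*$. There are a smooth finite-sum problem, with convex $\ell$ and noise ratio at most $\rho$ everywhere, and a point $\theta_1$ with the following property. For each $\lambda\in(0,1]$, with probability at least $1-\delta$, the gradient $\nabla\ell(\theta_t)$ is constant and $\ell(\theta_t)\to\infty$.*

*If the noise ratio is replaced by the largest noise ratio of a single coordinate, both statements hold in every dimension with threshold $\rho_1^*$.*

Under strong growth below the threshold, a constant learning rate thus gives $\min_{t\le T}\|\nabla\ell(\theta_t)\|^2=O(1/T)$. If the variance is bounded by $\sigma^2$, part (a) shows that the method reaches any gradient norm above $\sigma/\sqrt{\rho_d^*}$. The example for (b) shows that this constant cannot be lowered. So $\rho_d^*$ also determines the worst-case error floor.

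## 4 Mathematical Properties and Convergence Analysis

Ref. [2] bounds the LaProp update by $1/\sqrt{1-\nu}$. The harmonic coupling has a bound that stays finite as $\nu\to1$.

**Proposition 1.** *Without bias correction, the harmonic coupling satisfies $|m_t|\le1/\sqrt\nu$ in every coordinate, for every gradient sequence.*

The next result proves that mismatch causes divergence, for every coupling.

**Theorem 2 (Mismatch).** *Let $d\ge2$. If $\Gamma>1$, then $\rho_d^*=0$. If $\Gamma<1$, then $\rho_d^*>0$.*

In particular, Adam with $\mu>\sqrt\nu$ can diverge on a convex loss at arbitrarily small noise and arbitrarily small learning rates. Ref. [12] observed that sparse gradients can make Adam's steps blow up, and derived a necessary condition from this. Theorem 2 shows that the mean motion can point uphill, so reducing the learning rate does not help.

We now state the main result.

**Theorem 3 (Optimal coupling).** *There are absolute constants $c,C>0$ such that the following holds whenever $d\ge2$ and $(1-\nu)\sqrt d\le c$.*

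*(a) For every coupling and every $\mu$,*
$$\rho_d^*\le\frac{C}{(1-\nu)\sqrt d}.$$

*(b) For the harmonic coupling with $1-\mu\le(1-\nu)^2$,*
$$\rho_d^*\ge\frac{c}{(1-\nu)\sqrt d}.$$

*(c) For every power coupling, including Adam and LaProp, and every $\mu$,*
$$\rho_d^*\le C\sqrt{\frac{\log(1/(1-\nu))}{(1-\nu)\,d}}.$$

The optimal error floor therefore has order $\sigma d^{1/4}(1-\nu)^{1/2}$. Up to a logarithm, the floors of Adam and LaProp are at least of order $\sigma d^{1/4}(1-\nu)^{1/4}$, however $\mu$ is tuned. At a given $\nu$, coupling is necessary for optimality, and Adam's coupling does not achieve it.

Theorem 2 relies on a very noisy coordinate hidden beside a clean one. When every coordinate is controlled, mismatch has the opposite effect.

**Theorem 4 (Coordinate-wise noise).**

*(a) Every coupling has $\rho_1^*\ge\sqrt\nu/(1-\sqrt\nu)$. If $\Gamma\le1$, then $\rho_1^*\le C/(1-\nu)$ for an absolute constant $C$.*

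*(b) Let $N=\lceil\frac1{1-\nu}\log\frac1{1-\nu}\rceil$. For Adam, as $\nu\to1$ and uniformly in $\mu\in[0,1)$,*
$$\rho_1^*=\frac{2+o(1)}{(1-\nu)(1-\mu^N)^2}.$$
*Moreover, for each fixed $\nu$ there is $c_\nu>0$ with $\rho_1^*\ge c_\nu(1-\mu)^{-2}$.*

LaProp's tolerance is exactly independent of $\mu$ (see Equation 4), so it equals Adam's value at $\mu=0$. Adam's tolerance grows without bound as $\mu\to1$. For fixed $\mu$ near $1$ it is not monotone in $\nu$: it is much larger at $\nu=1/2$ than at $\nu=\mu$. Convergence for large $\mu$ was known under conditions involving $\epsilon$ or bounds on the preconditioner [13, 14]. The threshold above involves neither.

## 5 Conclusion

We have determined how much noise tolerance the coupling of momentum and adaptivity can provide. Under the standard noise condition in dimension at least two, LaProp avoids a real failure of mismatched Adam. Both methods are nevertheless polynomially worse than the harmonic coupling, which is optimal up to a constant.

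These are worst-case results for i.i.d. sampling. The admissible learning rate depends on the problem and on $\epsilon$, and we do not optimize running time. The comparison is at fixed $\nu$, and our optimal choice uses a long momentum window. Whether it helps in training neural networks remains to be tested.

## A Mathematical Proofs

Three ideas come from earlier work: rare large gradients as counterexamples [3], telescoping of $1/H_t$ [7, 15], and a weighted norm on gradient histories [11]. Theorem 1(a) also uses the standard averaging argument of stochastic approximation.

### A.1 The Effective Preconditioner

Write $a=1-\mu$, $h=1-\nu$ and $b=(\nu^{-1/2}-1)^{1/2}$. If $h\le1/2$, then $b^2\le h$.

Let $X$ be scalar, with mean $\gamma$, variance $\sigma^2$ and $s^2=\mathbb EX^2$. Since $F(-X)=-F(X)$, we assume $\gamma\ge0$. For i.i.d. copies $(X_t)_{t\in\mathbb Z}$, put
$$
n_t=h\sum_{k\ge0}\nu^kX_{t-k}^2,\quad H(v)=\sqrt v+\epsilon,\quad H_t=H(n_t),\quad J_t=\frac{H_t}{H_{t-1}},\quad q_t=\mu\kappa(1/J_t).
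$$
Then $J_t\ge\sqrt\nu$ and $q_t\le\Gamma$, and (K2) gives
$$q_1\cdots q_k\le\mu^k(H_0/H_k)^\alpha.\tag{3}$$

Running the recursion from $n_0=v$, define
$$
W(v)=a\sum_{k\ge0}\mathbb E[q_1\cdots q_k\mid n_0=v],\qquad \omega(v)=\frac{W(v)}{H(v)},\qquad \bar\omega(x)=\mathbb E\,\omega(\nu n_{-1}+hx^2).
$$
We have $W\ge a$, and (3) gives $\omega\le1/\epsilon$. Expanding $m_0$ and shifting each term in time yields
$$F(X)=\mathbb E[X_0\,\omega(n_0)]=\mathbb E[X\,\bar\omega(|X|)].\tag{4}$$
The functions $W,\omega,\bar\omega$ depend on $X$ only through the law of $|X|$. For LaProp, $W\equiv1$.

Multiplying $X$ and $\epsilon$ by the same positive number leaves $F$ unchanged, so we may choose $\epsilon$ freely in counterexamples. If $|X|$ is bounded away from zero, (3) and dominated convergence show that $F$ is continuous at $\epsilon=0$. Strict inequalities may then be checked at $\epsilon=0$.

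**Lemma 1.** *$W$ is nondecreasing and $\omega$ is nonincreasing.*

*Proof.* Fix $X_1,X_2,\dots$ and increase $v$. Every $n_j$ increases. The function $(\sqrt{\nu y^2+hx^2}+\epsilon)/(y+\epsilon)$ is nonincreasing in $y\ge0$, because it is at least $\sqrt\nu$ and its numerator has derivative at most $\sqrt\nu$. So every $J_j$ is nonincreasing in $v$. By (K1), $q_j$ is nondecreasing and $q_jJ_j$ is nonincreasing. Finally, $q_1\cdots q_k/H_0=\prod_{j\le k}(q_jJ_j)/H_k$. ∎

**Lemma 2.** *If $\varphi>0$ is bounded and nonincreasing, and $\varphi(\nu v)\le(1+B^2)\varphi(v)$, then*
$$\mathbb E[X_0\varphi(n_0)]\ge(\gamma-B\sigma)\,\mathbb E\varphi(n_0).$$
*In particular, with $Z=\mathbb E\omega(n_0)$,*
$$F\ge Z(\gamma-b\sigma),\qquad \frac a{s+\epsilon}\le Z\le\frac1\epsilon.\tag{5}$$

*Proof.* The variable $\mathbb E[\varphi(n_0)\mid X_0]/\mathbb E\varphi(n_0)$ has mean one. It lies in $[0,1+B^2]$, since $n_0\ge\nu n_{-1}$. Its variance is thus at most $B^2$, and Cauchy–Schwarz gives the first claim. Lemma 1 implies $\omega(\nu v)\le\nu^{-1/2}\omega(v)$, which gives the bound on $F$. The lower bound on $Z$ follows from $W\ge a$ and Jensen's inequality. ∎

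The next lemma passes from scalars to vectors. For a vector $X$, we write $\gamma$ and $\sigma$ for the vectors of coordinate means and standard deviations.

**Lemma 3.** *Let $d\ge2$ and $\Lambda>0$.*

*(a) If some nonconstant scalar law satisfies $\gamma F\le-\Lambda\sigma$ for all small $\epsilon$, then $\rho_d^*\le4/(\Lambda\sqrt{d-1})$.*

*(b) Suppose $\gamma F\ge-\Lambda\sigma$ for every scalar law and every $\epsilon$. Then every vector with $\|\gamma\|=1$ and $\|\sigma\|^2\le\rho$ satisfies*
$$\sum_i(-\gamma_iF_i)_+\le\frac{\Lambda\sqrt{d\rho(1+\rho)}+b^2\rho}{\sqrt{1+\rho}+\epsilon}.$$

*Proof.* (a) Put $\vartheta=\Lambda\sqrt{d-1}/2$. Let the first coordinate take values $\pm1$ with mean $\gamma'$, so that $F_1=\gamma'/(1+\epsilon)$. Let the others be equally scaled copies of the given law, with total variance $S^2$. For small $\epsilon$,
$$\langle\gamma,F\rangle\le\gamma'^2-2\vartheta S,\qquad R\le(1-\gamma'^2+S^2)/\gamma'^2.$$
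Take $\gamma'^2=\min(1,\vartheta)$ and $S=\min(1,1/\vartheta)$. The first bound is then negative, and the second is at most $2/\vartheta$.

(b) The sum is at most $\Lambda\sqrt{d\rho}$ by hypothesis. By (5), $-\gamma_iF_i\le b^2\sigma_i^2/(4\epsilon)$, so it is also at most $b^2\rho/\epsilon$. Multiply these bounds by $\sqrt{1+\rho}$ and $\epsilon$, respectively, and add. ∎

### A.2 Proof of Proposition 1

For the harmonic coupling, put $\eta=a/(\mu h)$. Then
$$
\frac1{q_t}=1+\eta(J_t-\nu),\qquad 1-q_t=\frac{\beta(J_t-\nu)}{1-\beta+\beta J_t}.\tag{6}
$$
In particular $\Gamma<1$, because $\sqrt\nu>\nu$.

Concavity of the square root gives $H_t\ge\nu H_{t-1}+h|g_t|$, so $\beta(J_t-\nu)\ge a|g_t|/H_{t-1}$. Also $J_t/(1-\beta+\beta J_t)\ge\min(1,J_t)\ge\sqrt\nu$. Hence
$$
1-q_t\ge\sqrt\nu\,\frac{a|g_t|}{H_t},\qquad 1-q_t\ge\frac12\min\Big(1,\frac{a|g_t|}{H_{t-1}}\Big).\tag{7}
$$
The first inequality gives $|m_t|\le q_t|m_{t-1}|+(1-q_t)/\sqrt\nu$, and induction finishes the proof. ∎

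### A.3 Proof of Theorem 1

The argument applies to either notion of noise ratio. For the coordinate-wise notion, the defining infimum equals $\rho_1^*$. Indeed, if $\gamma\ne0$ and $\langle\gamma,F\rangle\le0$, some coordinate has $\gamma_i\ne0$ and $\gamma_iF_i\le0$. Conversely, a scalar example can be padded with zeros.

Constants in this proof may depend on the problem and the optimizer, but not on $\lambda$, $t$, or the integers $N,M$ chosen below.

**Regularity.** Put $\varrho^2=\max(\mu,\nu)$. For a history $x=(x_0,x_1,\dots)$, listed newest first, let $|x|_*=\sum_k\varrho^k\|x_k\|$. Let $U(x)=\sum_kw_k(x)x_k$ be the momentum it produces without bias correction. By (3), $0<w_k\le a\mu^k/\epsilon$ in each coordinate.

By (K1), $\log\kappa$ is 1-Lipschitz in $\log r$. Replacing $x$ by $y$ thus changes $\log w_k$ by at most twice the total change in the latest $k+1$ values of $\log H$. The value of $H$ at lag $j$ changes by at most $\varrho^{-j}|x-y|_*$. Therefore $|w_k(x)-w_k(y)|\le C\varrho^k|x-y|_*$, and
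$$
\|U(x)\|\le C|x|_*,\qquad \|U(x)-U(y)\|\le C(1+|y|_*)|x-y|_*.\tag{8}
$$

Write $u_t=m_t/c_m$ and $\mathbf g_t=(g_t,\dots,g_1,0,\dots)$. By the same Lipschitz property, bias correction changes the weight of $g_{t-k}$ by a relative amount $O(\mu^t+\nu^{t-k})$. So
$$\|u_t-U(\mathbf g_t)\|\le C\varrho^t|\mathbf g_t|_*.\tag{9}$$

By (8) and uniform integrability, $F$ is continuous under $L^1$ convergence. Comparing $w_k(x)$ with $w_k(0)$ also gives $\|F(X)-\gamma/\epsilon\|\le C\,\mathbb E\|X\|^2$.

**Uniform descent.** Let $\rho<\rho_d^*$ and $\bar A<\infty$. We claim that, for some $c_0>0$,
$$\langle\gamma,F(X)\rangle\ge c_0\|\gamma\|^2\quad\text{if }R(X)\le\rho\text{ and }\|\gamma\|\le\bar A.\tag{10}$$
Otherwise, take a sequence that violates (10) with $c_0\to0$. By the last estimate, its means stay away from zero. Its second moments are bounded, so a subsequence converges in law, and in $L^1$ after Skorokhod representation. The limit has nonzero mean and $\langle\gamma,F\rangle\le0$, and its noise ratio is at most $\rho$ by Fatou's lemma. This contradicts $\rho<\rho_d^*$.

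**Part (a).** Put $\bar V=1+2(\ell(\theta_1)-\inf\ell)/\delta$ and $\bar A^2=2L\bar V$. Divide time into blocks of a large length $N$, and let $\lambda\le N^{-2}$.

Consider a block starting at $t$. Suppose the noise ratio at $\theta_t$ is at most $\rho$ and $A:=\|\nabla\ell(\theta_t)\|\le\bar A$. Put $D_t=|\mathbf g_{t-1}|_*$. Expectations and $L^2$ norms below are conditional on the past.

Let $\Delta=\max_{j\le N}\|\theta_{t+j}-\theta_t\|_{L^2}$, which is finite by induction. Smoothness gives, for $j<N$,
$$\big\||\mathbf g_{t+j}|_*\big\|_{L^2}\le\varrho^{j+1}D_t+C(A+\Delta).$$
Thus $\Delta\le C\lambda_tN(A+D_t+\Delta)$. For large $N$, it follows that
$$\Delta\le C\lambda_tN(A+D_t),\qquad \mathbb ED_{t+N}^2\le CA^2+D_t^2/2.$$

Compare $\mathbf g_{t+j}$ with the i.i.d. history obtained by evaluating the block's samples at $\theta_t$ and using fresh samples at $\theta_t$ for all earlier times. Equations (8) and (9) and Cauchy–Schwarz give
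$$\|\mathbb Eu_{t+j}-F(g(\theta_t,\xi))\|\le C(\varrho^j+\lambda N)(A+D_t).$$
Let $S_t=\sum_{j<N}\lambda_{t+j}$, so that $S_t\ge\lambda_t\log N$. Smoothness and (10) yield
$$\mathbb E\ell(\theta_{t+N})\le\ell(\theta_t)-c_0S_tA^2+C_1\lambda_t(A^2+D_t^2).$$

Set $V_t=\ell(\theta_t)-\inf\ell+4C_1\lambda_tD_t^2$. For large $N$ and some $c_1>0$,
$$
V_t-\mathbb EV_{t+N}\ \ge\ \frac{c_0}2S_tA^2+C_1\lambda_tD_t^2\ \ge\ c_1\,\mathbb E\sum_{j<N}\lambda_{t+j}\|\nabla\ell(\theta_{t+j})\|^2.
$$
The last step holds because the expected sum is at most $2S_tA^2+2N\lambda_tL^2\Delta^2$.

Stop at the first block start where the noise ratio exceeds $\rho$ or $V_t>\bar V$. Until then $A\le\bar A$, so the stopped process is a nonnegative supermartingale. It exceeds $\bar V$ with probability at most $\delta/2$. The stopped gradient sum has mean at most $V_1/c_1$, and Markov's inequality proves (a).

**Part (b).** Choose $X$ with $R(X)<\rho$, $\gamma\ne0$, $\langle\gamma,F\rangle\le0$ and all $\gamma_i\ge0$. If equality holds, some coordinate has $\gamma_i>0$ and $F_i\ge0$. Flip the sign of its positive values with a small probability. By (4), this strictly decreases $\gamma_iF_i$. We may thus assume $\langle\gamma,F\rangle<0$.

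Replace the quantile function of each coordinate by a long Fourier partial sum $x_i$ of period one. This preserves the mean and does not increase the variance. By continuity of $F$, we still have $\langle\gamma,F\rangle=-3\iota$ for some $\iota>0$.

Let $y_i$ be the zero-mean antiderivative of $x_i-\gamma_i$. Choose a smooth convex $\varphi$ equal to $|z|$ for $|z|\ge1$. Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ for $z\le1$ and to $1$ for $z\ge2$. With $\xi$ uniform on $\{0,1/M,\dots,(M-1)/M\}$, define
$$
\ell(\theta;\xi)=\varphi(\langle\gamma,\theta\rangle)+\frac{\psi(\langle\gamma,\theta\rangle)}{\Omega}\sum_iy_i(\xi+\Omega\theta_i).
$$
If $M$ exceeds twice the degrees of the $x_i$, the mean loss is $\varphi(\langle\gamma,\theta\rangle)$. Noise occurs only where $\nabla\ell=\gamma$, and its standard deviation in coordinate $i$ is at most $\sigma_i+C\gamma_i/\Omega$. For large $\Omega$, the noise ratio is at most $\rho$ everywhere.

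Write $\xi_t=\lfloor M\upsilon_t\rfloor/M$ with i.i.d. uniform $\upsilon_t\in[0,1)$, and put $\tilde g_{t,i}=x_i(\upsilon_t+\Omega\theta_{t,i})$. For each $i$ this sequence is i.i.d., because a predictable shift preserves the uniform law modulo one. Extend it to negative times by independent copies. By the ergodic theorem and Abel summation,
$$Y_i=\sup_{T\ge0}\sum_{t=1}^Tt^{-\zeta}\Big(\gamma_i\big(U_i(\tilde{\mathbf g}_t)-F_i\big)-\frac\iota d\Big)$$
is almost surely finite. Its law does not depend on $\theta_1$ or $\lambda$.

As long as $\langle\gamma,\theta_t\rangle\ge2$, we have $\|g_t-\tilde g_t\|\le C/M$. Then (8) and (9) give $\|u_t-U(\tilde{\mathbf g}_t)\|\le C/M+C\varrho^t$. For large $M$ and $\lambda\le1$, up to and including the first exit from this half-space,
$$\langle\gamma,\theta_{T+1}\rangle\ge\langle\gamma,\theta_1\rangle+\iota\sum_{t\le T}\lambda_t-C-\sum_iY_i.$$
If $\langle\gamma,\theta_1\rangle$ is large, then with probability at least $1-\delta$ there is no exit and the loss tends to infinity. ∎

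### A.4 Proof of Theorem 2

**The case $\Gamma>1$.** Choose $N$ with $\mu^N\le\sqrt h/8$, and set $G^2=\nu^{-N}/h$. Let $X=-1$ with probability $p$, let $X=G$ with probability $2p/G$, and let $X=0$ otherwise. Fix $p>0$ so small that $s^2\le1/2$ and $p_0\Gamma>1$, where $p_0=\mathbb P(X=0)$. Then $\gamma=p$, and (4) gives
$$F=p\,\big(2\bar\omega(G)-\bar\omega(1)\big).$$

By Markov's inequality and Lemma 1, $\bar\omega(1)\ge\omega(1)/2$. Starting from $n_0=hG^2$, we have $1\le n_k\le G^2$ for $k\le N$. Split the series for $\omega$ at $N$ and use (3):
$$
\bar\omega(G)\le\omega(hG^2)\le1+\mu^N\,\mathbb E\big[(H_N/H_0)^{1-\alpha}\omega(n_N)\big]\le1+\omega(1)/8.
$$
Hence $F\le p\,(2-\omega(1)/4)$.

A run of $k$ zeros has probability $p_0^k$. Along such a run from $n_0=1$, each $q_j$ tends to $\Gamma$ as $\epsilon\to0$. So $\liminf_{\epsilon\to0}\omega(1)\ge a(p_0\Gamma)^k$ for every $k$, and $F\to-\infty$. Lemma 3(a) applies with every $\Lambda$, which gives $\rho_d^*=0$.

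**The case $\Gamma<1$.** Here $|F|\le a/((1-\Gamma)\sqrt h)$. By (5), $F<0$ forces $\gamma\le b\sigma$. So Lemma 3(b) applies with a finite $\Lambda$. For $\|\gamma\|=1$ and $\|\sigma\|^2\le\rho$, Equation 5 also gives
$$\sum_i(\gamma_iF_i)_+\ge\frac{a(1-b\sqrt\rho)}{\sqrt{1+\rho}+\epsilon}.$$
For small $\rho$, this exceeds the bound of Lemma 3(b) for every $\epsilon$. ∎

### A.5 Proof of Theorem 3(a)

By Theorem 2, we may assume $\Gamma\le1$. We show that every such coupling underweights a large gradient by a constant factor.

Put $G=144^2$. Let $|X|=G/\sqrt h$ with probability $h/G^2$, and $|X|=1$ otherwise. Then $s^2\le2$, and we may take $\epsilon=0$.

By (K1), $q_j\ge\Gamma\sqrt\nu/J_j$. Starting from $n_0=4$, we have $\mathbb En_k\le4$, so $\mathbb E[H_0/H_k]\ge1$. Therefore
$$W(4)\ge\frac a{1-\Gamma\sqrt\nu}\ge\frac a{1-\Gamma\nu}.$$

Now start from $n_0=G^2$, and let $\tau$ be the first time that $n_t\le4$. Above this level, $\mathbb E[n_{t+1}\mid n_t]\le(1-h/2)n_t$. Using $\min(1,x)\le x^{1/4}$, we get
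$$\mathbb P(\tau>k)\le\min\{1,G^2(1-h/2)^k\}\le\sqrt G\,(1-h/8)^k.$$
Since $q_j\le\Gamma\le1$, the strong Markov property and Lemma 1 give
$$W(G^2)\le\frac{a\sqrt G}{1-\Gamma(1-h/8)}+W(4)\le9\sqrt G\,W(4).$$
Markov's inequality gives $\bar\omega(1)\ge\omega(4)/2=W(4)/4$. Consequently,
$$\bar\omega(G/\sqrt h)\le W(G^2)/G\le\bar\omega(1)/4.$$

We attach signs to $|X|$ in two ways. Both laws have the same function $\bar\omega$.

- In $X^-$, the large values are positive and contribute $2\gamma_0:=\sqrt h/G$ to the mean. The values $\pm1$ contribute $-\gamma_0$. By (4),
$$\mathbb EX^-=\gamma_0,\qquad F(X^-)\le-\gamma_0\bar\omega(1)/2.\tag{11}$$
- In $X^+$, the large values are symmetric, and the values $\pm1$ contribute a mean $\gamma'\le1/2$. Then $F(X^+)=\gamma'\bar\omega(1)$.

Take one coordinate $X^+$ and $d-1$ coordinates $X^-/\sqrt{d-1}$. Choose $\gamma'^2=\gamma_0^2\sqrt{d-1}/4$, which is allowed when $h\sqrt d\le1$. Since $F$ is scale invariant at $\epsilon=0$,
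$$\langle\gamma,F\rangle\le\bar\omega(1)\Big(\gamma'^2-\tfrac12\gamma_0^2\sqrt{d-1}\Big)<0,\qquad R\le\frac4{\gamma'^2}=\frac{64G^2}{h\sqrt{d-1}}.\qquad∎$$

### A.6 Proof of Theorem 3(b)

We use the harmonic coupling with $h\le1/2$ and $a\le h^2$. Then $\mu\ge3/4$ and $\eta\le4h/3$. The function $W$ is bounded and satisfies $W(v)=a+\mathbb E[q_1W(n_1)\mid n_0=v]$. Stationarity gives the balance identity
$$\mathbb E[(1-q_t)W(n_t)]=a.\tag{12}$$

The first lemma limits the harm done by a coordinate that moves the wrong way.

**Lemma 4.** *Every scalar law satisfies $\gamma F\ge-12h\sigma$.*

*Proof.* Assume $\gamma>0$ and $F<0$. By (5), $\gamma\le\sqrt h\,\sigma$. So $s\le\sqrt{3/2}\,\sigma$, and it suffices to prove $-\gamma F\le9hs$.

By (7) and (12), $|F|\le\mathbb E[|X_0|\omega(n_0)]\le\sqrt2$. We may therefore assume $\gamma\ge hs$.

Let $v_0=(hs)^2$ if $\epsilon\le hs$, and $v_0=0$ otherwise. In both cases $H(v_0)\ge hs$. Put $\omega_1(v)=\omega(\max(v,v_0))$ and $\omega_2=\omega-\omega_1$. We bound their contributions to (4) separately.

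*The contribution of $\omega_2$.* It vanishes if $v_0=0$, so suppose $v_0>0$. Then $H(v_0)\le2hs$, and $0\le\omega_2\le W(v_0)\varphi$ with $\varphi(v)=\mathbf 1\{v<v_0\}/H(v)$.

Since $\varphi$ is nonincreasing, exchanging $X_0$ and $X_{-k}$ shows that $\mathbb E[|X_0|\varphi(n_0)]\le\mathbb E[|X_{-k}|\varphi(n_0)]$. Average over $k$ with weights $h\nu^k$, and use $h\sum_k\nu^k|X_{-k}|\le\sqrt{n_0}$. This gives
$$\mathbb E[|X_0|\omega_2(n_0)]\le W(v_0)\,\mathbb P(n_0<v_0)=:P.$$

Put $T=H(v_0)/a\ge s/h$. On $\{n_0<v_0\}$,
$$(1-q_1)W(n_1)\ge\tfrac12W(v_0)\min(1,|X_1|/T).$$
If $n_1<v_0$, this follows from the first inequality in (7) and $\omega(n_1)\ge\omega(v_0)$. Otherwise it follows from the second inequality and $W(n_1)\ge W(v_0)$.

Equation 12 now gives $P\,\mathbb E\min(T,|X|)\le2H(v_0)\le4hs$. Also $\mathbb E\min(T,|X|)\ge\gamma-s^2/(4T)\ge3\gamma/4$. Hence $\gamma P\le16hs/3$.

*The contribution of $\omega_1$.* Put $\omega^-=\omega_1(\nu n_{-1})$, $Z^-=\mathbb E\omega^-$ and $D=\omega^--\omega_1(n_0)\in[0,\omega^-]$. Since $\omega^-$ is independent of $X_0$,
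$$\mathbb E[X_0\omega_1(n_0)]\ge\gamma Z^--\mathbb E[|X_0|D].$$

Lemma 1 gives $D\le\omega(\nu n_{-1})-\omega(n_0)\le\omega(n_0)(J_0-\nu)/\sqrt\nu$. On $\{q_0\ge1/2\}$, Equation 6 gives $J_0-\nu\le2(1-q_0)/\eta$. Using $|X_0|\le H_0/\sqrt h$ and (12),
$$\mathbb E[|X_0|D;\ q_0\ge1/2]\le\frac{2a}{\eta\sqrt{\nu h}}\le3\sqrt h.$$

Elsewhere, $D$ vanishes outside $\mathcal B=\{q_0<1/2,\ n_0>v_0\}$. On $\mathcal B$ we have $\omega^-\le W(n_0)/H(v_0)$. So (12) gives $\mathbb E[\omega^-;\mathcal B]\le2a/H(v_0)\le2h/s$. By Cauchy–Schwarz,
$$\mathbb E[|X_0|D;\mathcal B]\le\sqrt{2hsZ^-}.$$

Combining the bounds,
$$-\gamma F\le\tfrac{16}3hs+3\gamma\sqrt h+\big(\gamma\sqrt{2hsZ^-}-\gamma^2Z^-\big)\le\big(\tfrac{16}3+3+\tfrac12\big)hs\le9hs.\qquad∎$$

The second lemma shows that the damping does not slow a reliable coordinate too much.

**Lemma 5.** *If $\gamma\ge4\sqrt h\,s>0$, then $Z\ge c_2/(s+\epsilon)$ for an absolute constant $c_2>0$.*

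*Proof.* Put $\bar H=s+\epsilon$ and $Z_j=\mathbb EH_0^{-j}$. Note that $\bar HZ_1\ge1$.

*Negative moments.* Convexity of $1/H(v)$ gives
$$\frac1{H(\nu n_{-1})}-\frac1{H_0}\ge\frac{hX_0^2}{2H_0^3}.$$
The left side has mean at most $hZ_1$, so $\mathbb E[X_0^2H_0^{-3}]\le2Z_1$.

Since $\nu^{-3/2}\le1+4h$, Lemma 2 gives $\mathbb E[X_0H_0^{-3}]\ge2\sqrt h\,sZ_3$. Cauchy–Schwarz then yields $s^2Z_3\le Z_1/(2h)$. Together with $\epsilon^2Z_3\le Z_1$ and $Z_2^2\le Z_1Z_3$, this gives
$$\bar H^2Z_3\le2Z_1/h,\qquad \bar HZ_2\le Z_1/h.\tag{13}$$

*Decorrelation.* Let $\tilde{\mathbb E}$ denote expectation under the density $1/(Z_1H_0)$. Define $H_j'$ from an independent copy $n_0'$ of $n_0$ and the same $X_1,\dots,X_j$. Then $H_j'$ is independent of $H_0$, and
$$\frac1{H_j}-\frac1{H_j'}\le\frac{\nu^{j/2}\sqrt{n_0'}}{H_j^2}.$$
By Hölder's inequality,
$$\tilde{\mathbb E}H_j^{-1}\le Z_1+\nu^{j/2}\bar HZ_3/Z_1.\tag{14}$$

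*Total damping.* We claim that
$$J_j-\nu\le h+\frac{hX_j^2}{sH_{j-1}}+\bar H\Big(\frac{1+h}{H_{j-1}}-\frac1{H_j}\Big).$$
The bracket is nonnegative, so only $J_j>1$ needs checking. If $\sqrt{n_j}\ge s$, use $H_j-H_{j-1}\le hX_j^2/s$. Otherwise use $J_j-1=H_j(1/H_{j-1}-1/H_j)$ and $H_j\le\bar H$.

Sum over $j$ and telescope. By (13), (14) and $\sum_j\nu^{j/2}\le2/h$,
$$
\tilde{\mathbb E}\sum_{j=1}^k(J_j-\nu)\le hk+\frac{\bar HZ_2}{Z_1}+2h\bar H\sum_{j=0}^{k-1}\tilde{\mathbb E}H_j^{-1}\le3h\bar HZ_1k+\frac9h.
$$
By (6), $q_j\ge e^{-\eta(J_j-\nu)}$. Jensen's inequality therefore gives
$$
Z=aZ_1\sum_{k\ge0}\tilde{\mathbb E}[q_1\cdots q_k]\ge\frac{aZ_1e^{-9\eta/h}}{3\eta h\bar HZ_1}\ge\frac{e^{-12}}{4\bar H}.\qquad∎
$$

To finish, let $\rho=c/(h\sqrt d)\ge1$. Consider any vector with nonzero mean and $R\le\rho$, rescaled so that $\|\gamma\|=1$.

For small $c$, the coordinates with $|\gamma_i|\ge4\sqrt h\,s_i$ carry at least $1-16h(1+\rho)\ge1/2$ of $\|\gamma\|^2$. By (5) and Lemma 5, they contribute at least
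$$\frac{3c_2/8}{\sqrt{1+\rho}+\epsilon}$$
to $\langle\gamma,F\rangle$. By Lemmas 3(b) and 4, the negative terms have total size at most $18c/(\sqrt{1+\rho}+\epsilon)$. For a small absolute $c$, we obtain $\langle\gamma,F\rangle>0$. Hence $\rho_d^*\ge\rho$. ∎

### A.7 Proof of Theorem 3(c)

By Theorem 2, we may assume $\Gamma\le1$, that is, $\mu\le\nu^{\alpha/2}$. Put $\mathcal L=\log(1/h)$, $p=h/\mathcal L$ and $\delta=p/2$. Let $X=1$ with probability $p$, and $X=-\delta$ otherwise. Take $\epsilon=0$. For small $h$, we have $\log(1/\delta)\le2\mathcal L$ and $\gamma/\sigma\ge\sqrt{p/8}$.

All values of $H$ lie in $[\delta,1]$, so $q_1\cdots q_k\le\min(1,\mu^k/\delta)$. Summing gives $W\le2+2\mathcal L$ on $[\delta^2,1]$. The value $X=1$ thus contributes at most $p(2+2\mathcal L)/\sqrt h\le4\sqrt h$ to $F$.

Starting from $n_0=2\delta^2$, we have $H_k\le H_0$ unless the value $1$ has occurred. So $\mathbb E\log(H_k/H_0)\le pk\log(1/\delta)\le2hk$. By Jensen's inequality and $e^{-2\alpha h}\ge\nu^{2\alpha}\ge\mu^4$,
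$$W(2\delta^2)\ge a\sum_k\mu^{5k}\ge1/5.$$

In the stationary sequence, $n_{-1}\le2\delta^2$ whenever the previous $\lceil4\mathcal L/h\rceil$ samples all equal $-\delta$. The probability of this event tends to $e^{-4}$ as $h\to0$. Hence $(1-p)\delta\,\bar\omega(\delta)$ is bounded below by a positive absolute constant.

For small $h$, it follows that $F\le-c_3$ with an absolute $c_3>0$. Lemma 3(a), with $\Lambda=c_3\sqrt{h/(8\mathcal L)}$, gives the claim. ∎

### A.8 Proof of Theorem 4

**Part (a).** The lower bound $\rho_1^*\ge1/b^2$ follows from (5). The derivation of (11) holds for every $\nu$, and $R(X^-)\le8G^2/h$. This gives the upper bound.

**Part (b), lower bound.** For Adam, $F=a\sum_k\mu^k\,\mathbb E[X_{-k}/H_0]$. Normalize $s=1$, and first suppose $\mu>\sqrt\nu$. The classical Laplace identity
$$
\frac1{\sqrt v+\epsilon}=\int_0^\infty\frac{e^{-zv}}{\sqrt{\pi z}}\int_0^\infty2y\,e^{-y^2-2\epsilon y\sqrt z}\,dy\,dz
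$$
lets us write $1/H(v)=\int_0^\infty e^{-zv/h}Q(z)\,dz$, with $\sqrt z\,Q(z)$ positive and nonincreasing. Define
$$
\phi(z)=\mathbb Ee^{-zX^2},\quad \chi(z)=\frac1{\phi(z)}-1,\quad \bar x(z)=\frac{\mathbb E[Xe^{-zX^2}]}{\phi(z)},\quad \Phi(z)=\prod_{k\ge0}\phi(\nu^kz).
$$
By independence and Fubini's theorem,
$$F=\int_0^\infty Q(z)\Phi(z)M(z)\,dz,\qquad M(z)=a\sum_k\mu^k\bar x(\nu^kz).$$

We use three estimates.

- The function $\chi$ is increasing, and $\chi(z)\le e^z-1\le2z$ for $z\le1$.
- The density $e^{-zX^2}/\phi(z)$ has variance at most $\chi(z)$. So $\bar x(z)\ge\gamma-\sqrt{\chi(z)}$.
- Since $ue^{-u}\le1-e^{-u}$, Jensen's inequality gives $\bar x(z)^2\le\chi(z)/z$.

Let $k_0(z)$ be the least $k\ge0$ with $\nu^kz\le1$. Apply the second estimate for $k\ge k_0$ and the third for $k<k_0$. This gives $M(z)\ge\mu^{k_0(z)}(\gamma-\mathcal E(\chi(z)))$, where
$$\mathcal E(u)=a\sum_{j\ge0}\mu^j\sqrt{\min(u,2\nu^j)}+\frac{a\sqrt u}{\mu-\sqrt\nu}$$
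is increasing and concave.

Put $\hat Q=Q\mu^{k_0}$. The function $\sqrt z\,\hat Q(z)$ is still nonincreasing. Since $\Phi(z)(1+\chi(z))=\Phi(\nu z)$, a change of variables gives
$$\int\hat Q\,\Phi\,(1+\chi)\le\nu^{-1/2}\int\hat Q\,\Phi.$$
So $\chi$ has mean at most $b^2$ under the density proportional to $\hat Q\Phi$. By Jensen's inequality and $\nu^N\le h$, the condition $F\le0$ forces
$$\gamma\le\mathcal E(b^2)\le b(1-\mu^N)+\frac{a\sqrt{2h}}{1-\sqrt\nu}+\frac{ab}{\mu-\sqrt\nu}.\tag{15}$$

Recall that $R=\gamma^{-2}-1$. For fixed $\nu$, the right side of (15) is $O(a)$ as $\mu\to1$. Together with part (a), this proves $\rho_1^*\ge c_\nu a^{-2}$.

Now let $h\to0$, so that $b^2\sim h/2$, and write $\mathcal L=\log(1/h)$. There are two cases.

- If $a\le h/\sqrt{\mathcal L}$, the last two terms of (15) are $O(a/\sqrt h)$. Since $1-\mu^N\ge\frac12\min(1,aN)$, they are $O(\mathcal L^{-1/2})$ times the first term.
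- If $a>h/\sqrt{\mathcal L}$, then $\mu^N\le e^{-\sqrt{\mathcal L}}$, and part (a) suffices.

This proves the lower bound uniformly in $\mu$.

**Part (b), upper bound.** Fix $\iota\in(0,1/2)$ and put
$$p=(1-\iota)h/2,\qquad \gamma=(1-2\iota)p(1-\mu^N),\qquad \delta=p-\gamma.$$
Let $X=B-\delta$, where $B$ is Bernoulli with mean $p$. Take $\epsilon=0$. Set $A=(1-p)/\sqrt\nu$, so that $\log A\sim\iota h/2$.

Given that the latest $N$ values of $B$ vanish, $n_0$ has mean at most $\delta^2+\nu^Np$. For small $h$ this is at most $h\nu^N$, because $\nu^N\sim h$. Jensen's inequality gives
$$Z_1:=\mathbb EH_0^{-1}\ge A^N/\sqrt h.$$

For every $k$ we have $\mathbb E[B_{-k}/H_0]\le pZ_1$, since $H_0$ increases with $B_{-k}$. For $k\le(1-\iota)N$, conditioning on the smallest $j\le k$ with $B_{-j}=1$ gives the stronger bound
$$
\mathbb E[B_{-k}/H_0]\le\frac{p(1+pk)A^k}{(1-\delta)\sqrt h}\le pZ_1\cdot O(\mathcal L)\,A^{-\iota N}=o(pZ_1).
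$$
The last step uses $A^{-\iota N}=h^{\iota^2/2+o(1)}$. These estimates are uniform in $\mu$.

Since $1-\mu^{(1-\iota)N}\ge(1-\iota)(1-\mu^N)$, we obtain, for small $h$,
$$F/Z_1\le\gamma-(1-o(1))(1-\iota)\,p\,(1-\mu^N)<0.$$
Therefore
$$\rho_1^*\le\frac p{\gamma^2}=\frac{2}{(1-\iota)(1-2\iota)^2\,h\,(1-\mu^N)^2}.$$
Letting $\iota\to0$ completes the proof. ∎
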